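# Sharp facet contrast thresholds for nonnegative blind source separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum contrast analysis (MCA) separates nonnegative sources by finding a minimum-volume simplex that encloses the normalized mixtures. We study how much contrast it needs in the absence of pure-source samples, for $n\ge3$ sources and a square invertible mixing matrix. Let $\kappa$ be the smallest fraction of a facet of the source simplex that is covered by the convex hull of the samples. For noiseless data, we prove that MCA recovers the sources whenever $\kappa\ge1-(1-\frac1{n-1})^{n-2}$, and hence whenever $\kappa\ge1-1/e$. The first bound is best possible for every $n$. Strictly above it, the error is at most linear in the noise level for sufficiently small noise. For arbitrary methods the noiseless threshold is $1/2$: there is at most one factorization with $\kappa>1/2$, up to permutation, and $1/2$ cannot be lowered. If $\kappa\ge1/2+\varepsilon$, a randomized algorithm recovers the sources exactly from noiseless rational data in time polynomial in the input size and $1/\varepsilon$. These conditions neither imply nor follow from the sufficiently scattered condition.

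**Keywords:** Nonnegative blind source separation; Maximum contrast analysis; Minimum-volume enclosing simplex; Grünbaum's inequality

## 1. Introduction

Nonnegative blind source separation (NBSS) asks for nonnegative signals to be recovered from unknown linear mixtures of them. It arises in remote sensing, biomedical imaging and spectroscopy, where the sources are often dependent [1,2]. After normalization, the samples lie in a simplex whose vertices are the columns of the mixing matrix, and the task is to find this simplex.

The classical assumption is that every source has a pure-source sample. The vertices then appear among the data and can be found efficiently [3,4]. However, a weak source may never appear alone.

A second approach takes the enclosing simplex of minimum volume [5]. Its standard guarantee is the sufficiently scattered condition (SSC), which requires the convex hull of the source samples to contain the ball inscribed in the unit simplex [6,7]. Barbarino, Gillis and Saha [8] proved robustness under an expanded SSC, with error proportional to the square root of the noise level, or to the noise level itself for nearly pure data. However, the SSC is NP-hard to check [9,10], and a minimum-volume enclosing simplex is NP-hard to find in general [11]. The inscribed ellipsoid method [12] replaces this problem by a convex one, but it must first enumerate the facets of the data hull.

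A third approach looks for the facets of the simplex directly [13–15]. The difficulty is to tell them from the other facets of the data hull. Ge and Zou [14] achieve polynomial time under a general position assumption on the samples. Abdolali and Gillis [15] assume that true facets carry more samples than false ones, and their exact algorithm may take exponential time. Moment methods [16] are efficient, but they assume a particular sampling distribution.

Yang, Xiang and Xie [1] approached the problem through contrast. Their joint contrast degree (JCD) is the normalized volume of the convex hull of the samples, and maximum contrast analysis (MCA) maximizes the JCD of the recovered signals. They proved identifiability when the source JCD equals 1, which is the pure-source case. Yet they also separated seven remote sensing images almost perfectly, although none had a pure-source sample. This raises the question of how much contrast is enough.

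We answer this question for exact recovery, by applying the JCD to the samples at which one source is absent. The smallest of the $n$ resulting values is the facet contrast degree $\kappa$. For $n\ge3$ sources, square invertible mixing and noiseless data, there are two sharp thresholds.

- MCA is exact whenever $\kappa\ge1-(1-\frac1{n-1})^{n-2}$. This constant increases to $1-1/e$, and no smaller constant suffices.
- The sources are determined by the data whenever $\kappa>1/2$, and no smaller constant suffices for any method. With a fixed margin above $1/2$, they can be computed from rational data in randomized polynomial time.

Both conditions depend only on the convex hull, so adding samples preserves them. Both can be tested, up to any fixed margin, in randomized polynomial time. They cover data that violate the SSC and the assumptions of [14,15]. They do not replace the SSC, which can hold when $\kappa$ is small.

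Section 2 defines the facet contrast degree and states the identifiability results. Section 3 gives the algorithm and an optimality certificate. Section 4 compares the conditions on explicit examples, and Section 5 concludes. The proofs of the theorems are in the appendices.

## 2. Facet contrast analysis

The mixing model is

$$\mathbf X=\mathbf A\mathbf S, \tag{1}$$

where $n\ge3$, the matrix $\mathbf S\in\mathbb R^{n\times N}$ is nonnegative with no zero column, and $\mathbf A\in\mathbb R^{n\times n}$ is invertible with $\mathbf 1^\top\mathbf A=\mathbf 1^\top$. Our recovery results do not need $\mathbf A\ge0$, and our counterexamples hold with $\mathbf A\ge0$. Dividing each column by its sum gives $\tilde{\mathbf X}=\mathbf A\tilde{\mathbf S}$. The MCA problem of [1] is

$$\text{maximize }|\det\mathbf W|\quad\text{subject to}\quad \mathbf 1^\top\mathbf W=\mathbf 1^\top,\quad \mathbf W\tilde{\mathbf X}\ge0. \tag{2}$$

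Put $d=n-1$ and $q=n-2$. In the hyperplane $E=\{\mathbf z:\mathbf 1^\top\mathbf z=1\}$, write $|\cdot|$ for $d$-dimensional volume and $\operatorname{area}$ for $q$-dimensional volume. Let $\Delta=\{\mathbf z\in E:\mathbf z\ge0\}$, with facets $F_i=\Delta\cap\{z_i=0\}$. Let $K\subseteq\Delta$ be the convex hull of the columns of $\tilde{\mathbf S}$. The JCD of the sources is $|K|/|\Delta|$.

We define the *facet contrast degree* by

$$\kappa(\mathbf S)=\min_iJ_i,\qquad J_i=\frac{\operatorname{area}(K\cap F_i)}{\operatorname{area}(F_i)}. \tag{3}$$

Thus $J_i$ is the JCD of the other $n-1$ sources over the samples where source $i$ vanishes. The pure-source condition gives $\kappa=1$. We also set

$$\gamma_n=1-\left(\frac{n-2}{n-1}\right)^{n-2}. \tag{4}$$

The values $\gamma_3=1/2$, $\gamma_4=5/9$, $\gamma_5=37/64,\dots$ increase to $1-1/e$.

An invertible feasible $\mathbf W$ corresponds to the simplex $T=(\mathbf W\mathbf A)^{-1}\Delta$. This simplex contains $K$ and has volume $|\Delta|/|\det(\mathbf W\mathbf A)|$. Moreover, $T=\Delta$ exactly when $\mathbf W\mathbf A$ is a permutation matrix. Identifiability therefore follows from a comparison of two simplices.

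**Theorem 1.** *Let $T\subset E$ be a $d$-dimensional simplex that contains at least a fraction $\kappa$ of the area of every facet of $\Delta$, and put $a=\kappa|\Delta|/|T|$. If $a\ge\gamma_n$ and $T$ does not contain $\Delta$, then*

$$|T|-|\Delta|>e^2\,(a-\gamma_n)\,|\Delta\setminus T|. \tag{5}$$

*In particular, if $\kappa\ge\gamma_n$ and $T\ne\Delta$, then $|T|>|\Delta|$.*

The proof is in Appendix A.

Two classical facts explain the constant. Klee [17] showed that a locally minimal enclosing simplex has all its facet centroids in the enclosed body. By Grünbaum's inequality [18], $\gamma_n$ is the smallest coverage that forces a closed convex subset of $F_i$ to contain the centroid of $F_i$. This gives only a first-order necessary condition. Theorem 1 shows that the same coverage forces global optimality and uniqueness.

**Theorem 2.** *Assume model (1).*

*(a) If $\kappa(\mathbf S)\ge\gamma_n$, then the maximizers of (2) are exactly the matrices $\mathbf P\mathbf A^{-1}$, where $\mathbf P$ is a permutation matrix.*

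*(b) For every $\theta<\gamma_n$ there is an $\mathbf S$ with $2(n-1)$ columns and $\kappa(\mathbf S)>\theta$ such that, for every $\mathbf A$, no matrix $\mathbf P\mathbf A^{-1}$ is even a local maximizer of (2).*

The proof is in Appendix B.

To go below $\gamma_n$, we use shadows in place of volume. Let $Q\subset E$ be a $d$-dimensional polytope, and let $F$ be a facet with inner unit normal $\mathbf n_F$. For a direction $\mathbf h$ with $\mathbf 1^\top\mathbf h=0$, put

$$\sigma_F(\mathbf h)=\frac1d\operatorname{area}(F)\,(\mathbf n_F\cdot\mathbf h)_+,\qquad \sigma_Q(\mathbf h)=\sum_F\sigma_F(\mathbf h), \tag{6}$$

where $t_+=\max\{t,0\}$. By Cauchy's projection formula [19], $\sigma_Q(\mathbf h)$ is $\|\mathbf h\|_2/d$ times the area of the orthogonal projection of $Q$ along $\mathbf h$. We call $F$ *dominant* if $\sigma_F(\mathbf h)>\sigma_Q(\mathbf h)/2$ for some $\mathbf h$. That is, $F$ casts more than half of the shadow of $Q$ in some direction.

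**Theorem 3.** *Assume model (1).*

*(a) If $\kappa(\mathbf S)>1/2$, then the dominant facets of the data hull $\mathbf AK$ are exactly $\mathbf A(K\cap F_i)$, $i=1,\dots,n$. Hence, up to permutation, $\mathbf X$ has only one factorization (1) with $\kappa>1/2$.*

*(b) For every $\theta<1/2$, some $\mathbf X$ has two factorizations (1), both with $\kappa>\theta$ and with nonnegative mixing matrices, that are not related by a permutation.*

The proof is in Appendix C.

The quantitative form (5) also controls noise. For a matrix, $\|\cdot\|_1$ denotes the largest $\ell_1$-norm of a column.

**Theorem 4.** *There is an absolute constant $C_0$ with the following property. Suppose that $\kappa(\mathbf S)\ge\gamma_n+\varepsilon$ with $\varepsilon>0$. Let the normalized data be $\tilde{\mathbf X}=\mathbf A(\tilde{\mathbf S}+\mathbf Z)$, where $\mathbf 1^\top\mathbf Z=0$ and $\|\mathbf Z\|_1\le\nu\le\varepsilon/(C_0n^4)$. Then every maximizer $\hat{\mathbf W}$ of (2) satisfies*

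$$\|(\hat{\mathbf W}\mathbf A)^{-1}-\mathbf P\|_1\le C_0\,n^4\,\nu/\varepsilon$$

*for some permutation matrix $\mathbf P$.*

The proof is in Appendix D.

## 3. Algorithm development

### 3.1. The dominant facet algorithm

The data hull $Q=\mathbf AK$ may have exponentially many facets, so we sample them. Membership in $Q$ is a linear program (LP). The sampler of Dyer, Frieze and Kannan [20] therefore applies. It produces, to any prescribed number of digits, a point whose law is within total variation distance $\delta$ of the uniform law on $Q$. Its running time is polynomial in the input size, the number of digits and $1/\delta$.

Let $R=\lceil C_1n^7\varepsilon^{-2}\log(n/\varepsilon)\rceil$, where $C_1$ is a large absolute constant.

1. *Sampling:* Draw independent uniform points $\mathbf o,\mathbf p_1,\dots,\mathbf p_R$ from $Q$.
2. *Facet finding:* For each $i$, minimize $\ell(\mathbf p_i)$ over the affine functions $\ell$ on $E$ that satisfy $\ell(\mathbf o)=1$ and are nonnegative at every column of $\tilde{\mathbf X}$. Call the minimizer $\ell_i$.
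3. *Selection:* Keep a function $\ell$ that occurs $R_\ell$ times among the $\ell_i$ if some direction $\mathbf h$ satisfies
$$R_\ell\,\nabla\ell\cdot\mathbf h>\sum_{i:\,\ell_i\ne\ell}(\nabla\ell_i\cdot\mathbf h)_+ . \tag{7}$$
4. *Output:* Take the vertices of the simplex defined by the kept inequalities $\ell\ge0$ as the columns of $\hat{\mathbf A}$, and return $\mathbf W=\hat{\mathbf A}^{-1}$.

Gradients are taken along $E$. Steps 2 and 3 consist of LPs.

**Theorem 5.** *Assume model (1) with rational $\mathbf X$, and let $\varepsilon>0$ be given with $\kappa(\mathbf S)\ge1/2+\varepsilon$. The algorithm runs in time polynomial in the bit size of $\mathbf X$ and in $1/\varepsilon$. With probability at least $2/3$, it returns $\mathbf P\mathbf A^{-1}$ for a permutation matrix $\mathbf P$.*

The proof is in Appendix E.

For $n\ge4$ we have $\gamma_n\ge1/2+1/18$. In that case the algorithm solves (2) globally, in randomized polynomial time, on every rational instance covered by Theorem 2(a).

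### 3.2. A certificate of global optimality

Let $\mathbf W$ be any invertible feasible point of (2), for example the output of the iterative determinant maximization (IDM) algorithm of [1]. Put $\mathbf Y=\mathbf W\tilde{\mathbf X}$ and apply Theorem 2(a) to $\tilde{\mathbf X}=\mathbf W^{-1}\mathbf Y$. If $\kappa(\mathbf Y)\ge\gamma_n$, then $\mathbf W$ is the unique global maximizer up to permutation. This requires no knowledge of the true sources.

To test the condition, draw $\lceil2\varepsilon^{-2}\log(n/\delta)\rceil$ uniform points from each $F_i$. Check by LP which of them lie in the convex hull of the columns of $\mathbf Y$. Accept if every observed fraction is at least $\gamma_n+\varepsilon/2$. By Hoeffding's inequality, a nonoptimal $\mathbf W$ is accepted with probability at most $\delta$. If $\kappa(\mathbf Y)\ge\gamma_n+\varepsilon$, then $\mathbf W$ is accepted with probability at least $1-\delta$.

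## 4. Examples

The examples are exact calculations, and in each one the samples are the vertices of $K$. The ball inscribed in $\Delta$ contains a point with $z_1=2/n$. The SSC therefore requires every source to reach the proportion $2/n$ in some sample.

### 4.1. One weak source

For $0<\alpha<1$, let $K_\alpha=\{\mathbf z\in\Delta:z_1\le\alpha\}$. This prism has $2(n-1)$ vertices. Here $J_1=1$, and the part removed from each other facet is a copy of that facet scaled by $1-\alpha$. Hence

$$\kappa=1-(1-\alpha)^{n-2}. \tag{8}$$

MCA is exact for $\alpha\ge1/(n-1)$, which for large $n$ is about half of what the SSC requires. For $n\ge4$ and

$$1-2^{-1/(n-2)}<\alpha<\frac1{n-1},$$

MCA fails by Appendix B, while the dominant facets still give the true sources.

### 4.2. No nearly pure sample

Let $n\ge12$ and $\alpha=3/(2n)$, and take

$$K=\{\mathbf z\in\Delta:\ z_1\le\alpha,\ z_j\le1/2\text{ for all }j\}.$$

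There are $\frac32(n-1)(n-2)$ samples, and no source exceeds the proportion $1/2$ in any of them. The union bound gives

$$1-\kappa\le(1-\alpha)^{n-2}+(n-1)2^{-(n-2)}\le e^{-5/4}+\frac{11}{1024}<0.3.$$

So Theorems 2(a), 3(a), 4 and 5 apply with a margin independent of $n$.

The SSC fails because $\alpha<2/n$. The false facet $z_1=\alpha$ carries $(n-1)(n-2)$ samples, twice as many as the true facet $z_1=0$. Hence the counting assumption of [15] and the general position assumption of [14] also fail.

### 4.3. Scattered sources with small facet contrast

Enlarge the inscribed ball slightly, enclose it tightly in a polytope, and let $K$ be the intersection of that polytope with $\Delta$. The SSC holds [6,8], while $\kappa$ can be arbitrarily small. The two kinds of condition are therefore incomparable.

## 5. Conclusion

For noiseless square mixtures of $n\ge3$ nonnegative sources, the facet contrast degree has two sharp worst-case thresholds. MCA is guaranteed to be exact from $\gamma_n$ upward. Separation by some method is guaranteed above $1/2$, and it takes randomized polynomial time given a fixed margin. For $n\ge4$ the thresholds differ, so volume minimization fails on some data that can be separated efficiently.

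We have not settled uniqueness at $\kappa=1/2$ for $n\ge4$, the behavior of the dominant facet algorithm under noise, or the convergence of IDM.

## Appendix A

**Proof of Theorem 1.** The last assertion follows from (5). Indeed, if $\kappa\ge\gamma_n$, $T\ne\Delta$ and $|T|\le|\Delta|$, then $a\ge\gamma_n$ and $T\not\supseteq\Delta$, which contradicts (5).

To prove (5), we first enlarge $\Delta$ until it covers equal fractions of the unshared facets of $T$. We then translate those facets at speeds that reduce the problem to one dimension. Write $\gamma=\gamma_n$.

For a polytope $Q\subset E$ and a nonconstant affine function $\ell$ on $E$, define

$$w(Q,\ell)=\frac{\operatorname{area}(Q\cap\{\ell=0\})}{d\,\|\nabla\ell\|_2}.$$

Fubini's theorem gives

$$|Q\cap\{t_1\le\ell\le t_2\}|=d\int_{t_1}^{t_2}w(Q,\ell-t)\,dt. \tag{9}$$

Suppose that $Q$ is $d$-dimensional and is defined by inequalities $\ell_i\ge0$, no two of which are positive multiples of each other. Then

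$$|Q|=\sum_iw(Q,\ell_i)\,\ell_i(\mathbf p)\qquad\text{for every }\mathbf p\in E. \tag{10}$$

For $\mathbf p\in Q$ this is the decomposition of $Q$ into pyramids with apex $\mathbf p$. It extends to $E$ because both sides are affine in $\mathbf p$. In particular, $w(Q,\ell)=|Q|$ when $\ell$ is a barycentric coordinate of a simplex $Q$.

*Step 1: Shared facets.* The set $T\cap\Delta$ contains parts of positive area of two different facets of $\Delta$, so it is $d$-dimensional. Suppose that a facet of $T$ has the same inner normal as $F_j$. Since $T$ meets $F_j$, its inequality is $z_j\ge-t$ with $t\ge0$. Replacing it by $z_j\ge0$ preserves $T\cap\Delta$, does not increase $|T|$, and does not decrease $a$. It suffices to prove (5) after all such replacements.

Let $\zeta_1,\dots,\zeta_n$ be the barycentric coordinates of $T$. After renumbering, there is an $m$ such that $z_j$ is a positive multiple of $\zeta_j$ for $j>m$, while for $j\le m$ no $\nabla\zeta_k$ is a positive multiple of $\nabla z_j$. Since $T\neq\Delta$, we have $m\ge1$. Rescale the unit of length so that $|T|=1$.

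*Step 2: Equalizing the facets.* This step uses a variational argument of the kind behind Minkowski's existence theorem [19]. For $\mathbf v\in[0,\infty)^m$, put

$$\Delta_{\mathbf v}=\{\mathbf z\in E:\ z_j\ge-v_j\ (j\le m),\ z_j\ge0\ (j>m)\},$$

$$G(\mathbf v)=|T\cap\Delta_{\mathbf v}|,\qquad a_j(\mathbf v)=w(T\cap\Delta_{\mathbf v},\,z_j+v_j).$$

The function $a_j$ is continuous in $v_j\ge0$. To see this, note that it is proportional to the area of the section $z_j=-v_j$ of the polytope defined by all the other inequalities. Such an area can jump only at a facet parallel to the section. This polytope has no facet with inner normal $\nabla z_j$. A facet with the opposite normal would lie at a positive value of $z_j$, because the polytope contains $T\cap\Delta$. Thus (9) gives $\partial G/\partial v_j=d\,a_j$.

Since $G$ is continuous and bounded, the function $G(\mathbf v)-d\,a\sum_jv_j$ attains its maximum on $[0,\infty)^m$. Fix a maximizer $\mathbf v$. Then $a_j(\mathbf v)\le a$, with equality if $v_j>0$. If $v_j=0$, then inclusion of faces gives $a_j(\mathbf v)\ge a_j(\mathbf 0)\ge\kappa|\Delta|=a$. Hence $a_j(\mathbf v)=a$ for all $j\le m$.

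Put $V=G(\mathbf v)$. For $k\le m$, apply (10) to $T\cap\Delta_{\mathbf v}$, with $\mathbf p$ the vertex of $T$ where $\zeta_k=1$. At this vertex $p_j=0$ for $j>m$, so $\sum_{j\le m}p_j=1$. We obtain

$$V=a\Big(1+\sum_jv_j\Big)+w(T\cap\Delta_{\mathbf v},\zeta_k).$$

The last term therefore has the same value $\beta$ for all $k\le m$, and

$$a+\beta\le V\le1. \tag{11}$$

Also $\beta>0$. Otherwise every facet inequality of $T\cap\Delta_{\mathbf v}$ would be an inequality of $\Delta_{\mathbf v}$, which would give $\Delta\subseteq\Delta_{\mathbf v}\subseteq T$.

*Step 3: Translating the facets of $T$.* For $\boldsymbol\tau\in\mathbb R^m$ and $k\le m$, put

$$Q(\boldsymbol\tau)=\Delta_{\mathbf v}\cap\{\zeta_l\ge\tau_l,\ l\le m\},\qquad g(\boldsymbol\tau)=|Q(\boldsymbol\tau)|,\qquad \beta_k(\boldsymbol\tau)=w(Q(\boldsymbol\tau),\zeta_k-\tau_k).$$

Then $Q(\mathbf 0)=T\cap\Delta_{\mathbf v}$, so $g(\mathbf 0)=V$ and $\beta_k(\mathbf 0)=\beta$.

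The pairs $(\boldsymbol\tau,\mathbf z)$ with $\mathbf z\in Q(\boldsymbol\tau)$ and $\zeta_k(\mathbf z)=\tau_k$ form a convex set. Its fibers over $\boldsymbol\tau$ lie in parallel $q$-dimensional planes. By the Brunn–Minkowski inequality [19], $\beta_k^{1/q}$ is concave on the set where the fiber is nonempty. The origin is interior to this set, because a relative interior point of the facet $Q(\mathbf 0)\cap\{\zeta_k=0\}$ satisfies all the other inequalities strictly.

Let the $k$th row of $\mathbf H\in\mathbb R^{m\times m}$ be a supergradient of $(\beta_k/\beta)^{1/q}$ at the origin. Then

$$\beta_k(\boldsymbol\tau)\le\beta\,\big(1+(\mathbf H\boldsymbol\tau)_k\big)_+^{\,q}\qquad\text{for all }\boldsymbol\tau\in\mathbb R^m. \tag{12}$$

For $l\ne k$, decreasing $\tau_l$ cannot decrease $\beta_k$. So (12) implies $H_{kl}\le0$.

Now let $\mathbf c\ge0$ with $\sum_kc_k=1$. As $s$ increases, a point can leave $Q(s\mathbf c)$ only through a face $\zeta_k=sc_k$ with $c_k>0$. Applying (9) to the points that leave through each such face gives

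$$g(s_1\mathbf c)-g(s_2\mathbf c)\le d\int_{s_1}^{s_2}\sum_kc_k\,\beta_k(s\mathbf c)\,ds\qquad(s_1<s_2). \tag{13}$$

Moreover, $Q(s\mathbf c)$ lies in the simplex defined by $\zeta_k\ge sc_k$ for $k\le m$ and $\zeta_k\ge0$ for $k>m$. This is a copy of $T$ scaled by $1-s$. Hence

$$g(s\mathbf c)\le(1-s)^d\qquad(0\le s\le1). \tag{14}$$

*Step 4: Choosing the speeds.* Put $\mu=(d/q)^d-1$, and note that $\mu>e-1>1$. We claim that there are $\mathbf c\ge0$ with $\sum_kc_k=1$, and $r>0$, for which one of the following holds:

- (i) $r=1/\mu$ and $\mathbf H\mathbf c\le\mathbf 1/r$;
- (ii) $r<1/\mu$, $\mathbf H\mathbf c=\mathbf 1/r$, and every $c_k$ is positive.

Write $\mathbf H=\lambda\mathbf I-\mathbf U$ with $\mathbf U\ge0$, and let $\rho$ be the spectral radius of $\mathbf U$. By the Perron–Frobenius theorem, $\mathbf U\mathbf c=\rho\mathbf c$ for some nonzero $\mathbf c\ge0$. If $\rho\ge\lambda$, then $\mathbf H\mathbf c\le0$, and (i) holds after normalization.

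If $\rho<\lambda$, then $\mathbf H^{-1}\mathbf 1=\sum_{i\ge0}\lambda^{-i-1}\mathbf U^i\mathbf 1$ is strictly positive. Normalizing it gives $\mathbf c$ with $\mathbf H\mathbf c=\mathbf 1/r'$ for some $r'>0$. Then (ii) holds if $r'<1/\mu$, and (i) holds otherwise. This proves the claim.

*Step 5: The one-dimensional estimate.* In either case take $s=r/q<1$. By (12), (13) and $d=q+1$,

$$g(s\mathbf c)\ge V-d\beta\int_0^{r/q}(1+t/r)^q\,dt=V-\beta r\mu.$$

On the other hand, $(1-r/q)^q\le e^{-r}<1/(1+r)$, so (14) gives $g(s\mathbf c)<(1-r/q)/(1+r)$.

Put $\omega=(1-r\mu)/(1+r)\in[0,1)$. Then $1-\omega=r(1+\mu)/(1+r)$. Since $(1-\gamma)(1+\mu)=d/q$, we have

$$\frac{1-r/q}{1+r}=1-(1-\gamma)(1-\omega)=\omega+(1-\omega)\gamma.$$

Therefore

$$V-\beta r\mu<\omega+(1-\omega)\gamma. \tag{15}$$

In case (i) we have $\omega=0$, and (15) reads $V-\beta<\gamma$. This contradicts (11), so case (ii) holds.

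As every $c_k$ is positive, $Q(s\mathbf c)=\Delta_{\mathbf v}$ for all sufficiently negative $s$. As $\mathbf H\mathbf c=\mathbf 1/r$ exactly, (12) and (13) give

$$|\Delta_{\mathbf v}|-V\le d\beta\int_{-r}^0(1+t/r)^q\,dt=\beta r. \tag{16}$$

Combine (16) and (11) with weights $\omega$ and $1-\omega$:

$$V\ge\omega\big(|\Delta_{\mathbf v}|-\beta r\big)+(1-\omega)(a+\beta)=\omega|\Delta_{\mathbf v}|+(1-\omega)a+\beta r\mu.$$

Together with (15), this yields

$$1-|\Delta|\ge1-|\Delta_{\mathbf v}|>\frac{1-\omega}{\omega}\,(a-\gamma)\ge r(1+\mu)(a-\gamma).$$

By (16) and (11), we also have $|\Delta\setminus T|\le|\Delta_{\mathbf v}|-V\le(1-\gamma)r$. Finally,

$$\frac{1+\mu}{1-\gamma}=\Big(1+\frac1q\Big)^{2q+1}>e^2.$$

These three inequalities give (5). □

## Appendix B

**Proof of Theorem 2.** Part (a) follows by applying Theorem 1 to $T=(\mathbf W\mathbf A)^{-1}\Delta$.

For (b), let $0<\alpha<1$ and $0\le u<1$. Define $\mathbf y=\mathbf M_u\mathbf z$ by

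$$y_1=\Big(1-u+\frac u\alpha\Big)z_1,\qquad y_i=(1-u)z_i\ \ (1<i<n),\qquad y_n=(1-u)z_n+u\Big(\mathbf 1^\top\mathbf z-\frac{z_1}\alpha\Big). \tag{17}$$

The matrix $\mathbf M_u$ is triangular, its columns sum to 1, and $\mathbf M_0=\mathbf I$. Also

$$\det\mathbf M_u=(1-u+u/\alpha)(1-u)^{q},$$

whose derivative at $u=0$ is $1/\alpha-d$.

Let the columns of $\mathbf S$ be the vertices of the prism $K_\alpha$ of Section 4.1, with $\alpha<1/d$. Then $\mathbf M_uK_\alpha\subseteq\Delta$, so $\mathbf P\mathbf M_u\mathbf A^{-1}$ is feasible. For all small $u>0$, its objective value exceeds that of $\mathbf P\mathbf A^{-1}$. By (8), $\kappa(\mathbf S)$ tends to $\gamma_n$ as $\alpha$ increases to $1/d$. □

## Appendix C

**Proof of Theorem 3.** (a) If $\ell_F\ge0$ defines the facet $F$ of $Q$, then $\sigma_F(\mathbf h)=w(Q,\ell_F)(\nabla\ell_F\cdot\mathbf h)_+$. Replacing $(Q,\mathbf h)$ by $(\mathbf AQ,\mathbf A\mathbf h)$ multiplies all these numbers by $|\det\mathbf A|$. So it suffices to find the dominant facets of $K$.

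Call the facets $K\cap F_i$ true and all other facets of $K$ false. We have

$$\sigma_{K\cap F_i}(\mathbf h)=J_i|\Delta|(h_i)_+,\qquad \sigma_K(\mathbf h)\le\sigma_\Delta(\mathbf h)=|\Delta|\sum_i(h_i)_+, \tag{18}$$

where the inequality holds because $K\subseteq\Delta$. Thus, in every direction, the true facets together contribute at least $\kappa\sigma_K(\mathbf h)$. It follows that

$$\sum_{F\text{ false}}\sigma_F(\mathbf h)\le(1-\kappa)\,\sigma_K(\mathbf h)\qquad\text{for all }\mathbf h. \tag{19}$$

For a difference of coordinate vectors $\mathbf h=\mathbf e_i-\mathbf e_j$ with $j\ne i$, (18) gives

$$\sigma_{K\cap F_i}(\mathbf h)\ge\kappa\,\sigma_K(\mathbf h)>0. \tag{20}$$

Since $\kappa>1/2$, every true facet is dominant and no false facet is. The hyperplanes of the dominant facets of $\mathbf AK$ therefore bound $\mathbf A\Delta$, whose vertices are the columns of $\mathbf A$.

(b) Choose $\alpha$ with $(1-\alpha)^q=1/2$, and take $\mathbf M_u$ from (17) with small $u>0$. Let the columns of $\mathbf S$ be the vertices of $\Delta\cap\mathbf M_u^{-1}\Delta$, and put $\mathbf S'=\mathbf M_u\mathbf S\ge0$.

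The hull of $\mathbf S$ is cut from $\Delta$ by the single inequality $y_n\ge0$, and that of $\mathbf S'$ by $z_n\ge0$. Since $\mathbf M_u\to\mathbf I$, both $J_i(\mathbf S)$ and $J_i(\mathbf S')$ tend to 1 as $u\to0$, for each $i<n$. On the $n$th facet the two inequalities become $z_1\le\alpha$ and $y_1\ge\alpha(1-u)+u$, respectively. Hence

$$J_n(\mathbf S)=\tfrac12,\qquad J_n(\mathbf S')=\tfrac12(1-u)^q.$$

Take $\mathbf A$ with positive entries. For small $u$, the matrix $\mathbf A'=\mathbf A\mathbf M_u^{-1}$ is positive, $\mathbf A\mathbf S=\mathbf A'\mathbf S'$, and both facet contrast degrees exceed $\theta$. The matrix $\mathbf M_u$ is not a permutation matrix. □

## Appendix D

**Proof of Theorem 4.** For a $d$-dimensional polytope $Q\subset E$, let $\|\cdot\|_Q$ be the norm on directions with unit ball $Q-Q$. A chord of $Q$ parallel to $\mathbf h$ has length at most $\|\mathbf h\|_2/\|\mathbf h\|_Q$. Integrating over the projection of $Q$ gives

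$$\|\mathbf h\|_Q\le d\,\sigma_Q(\mathbf h)/|Q|. \tag{21}$$

Applying (10) at a point of $K$ gives $|K|\ge\kappa|\Delta|\ge|\Delta|/2$. So (18) and (21) yield $\|\mathbf h\|_K\le d\|\mathbf h\|_1$. Consequently, if an affine function has range of length $L$ on $K$, the noise changes its value at each sample by at most $d\nu L$. Its range on the hull $K'$ of $\tilde{\mathbf S}+\mathbf Z$ then has length at least $(1-2d\nu)L\ge L/2$. Here and below $C_0$ is taken large enough, and all implied constants are absolute.

Let $T'=(\hat{\mathbf W}\mathbf A)^{-1}\Delta$, a minimum-volume simplex containing $K'$. Since $K'\subseteq\{\mathbf z\in E:\mathbf z\ge-\nu\mathbf 1\}$, we have $|T'|\le(1+n\nu)^d|\Delta|$. Each barycentric coordinate of $T'$ has $L\le2$, so it is at least $-2d\nu$ on $K$. Dilating $T'$ about its centroid by the factor $1+2nd\nu$ therefore gives a simplex $T\supseteq K$ with

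$$|T|\le(1+\eta)|\Delta|,\qquad \eta=O(n^3\nu),\qquad\eta\le\varepsilon/2.$$

For this simplex, $a\ge\kappa-\eta\ge\gamma_n+\varepsilon/2$. Theorem 1 gives $|T|\ge|\Delta|$ and $|\Delta\setminus T|=O(\eta/\varepsilon)|\Delta|$; both statements are trivial if $T\supseteq\Delta$. Hence $|T\setminus\Delta|=O(\eta/\varepsilon)|\Delta|$.

Let $\mathbf b$ be a vertex of $T$. For each $j$ with $b_j<0$, consider the pyramid with apex $\mathbf b$ and base $K\cap F_j$. These pyramids lie in $T$, their interiors are disjoint and outside $\Delta$, and their volumes are $J_j|b_j||\Delta|$. It follows that $\|\mathbf b\|_1\le1+t$ for every vertex, where $t=O(n^3\nu/\varepsilon)$. The hypothesis on $\nu$ makes $nt$ small.

The matrix $\mathbf B$ of vertices of $T$ has $|\det\mathbf B|\ge1$. Hadamard's inequality gives $\|\mathbf b\|_2\ge(1+t)^{-d}$ for every column. Therefore

$$\|\mathbf b\|_\infty\ge\|\mathbf b\|_2^2/\|\mathbf b\|_1\ge1-2nt.$$

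Since $\mathbf 1^\top\mathbf b=1$, each column is within $O(nt)$ of a coordinate vector in $\ell_1$-norm. No two columns are near the same coordinate vector, since subtracting them would give $|\det\mathbf B|\le O(nt)(1+t)^d<1$. So $\|\mathbf B-\mathbf P\|_1=O(nt)$ for a permutation matrix $\mathbf P$.

Finally, the vertices of $T'$, which are the columns of $(\hat{\mathbf W}\mathbf A)^{-1}$, are within $O(n^2\nu)$ of those of $T$. □

## Appendix E

**Proof of Theorem 5.** Assume first that the samples are exactly uniform. Normalize the facet inequalities $\ell_F\ge0$ of $Q$ by $\ell_F(\mathbf o)=1$. These functions are the vertices of the feasible set in Step 2. That step returns $\ell_F$ when $\mathbf p_i$ is interior to the pyramid with apex $\mathbf o$ and base $F$, an event of probability $w(Q,\ell_F)/|Q|$.

For a set $\mathcal G$ of facets, let $\hat f_{\mathcal G}(\mathbf h)$ be $1/R$ times the sum of $(\nabla\ell_i\cdot\mathbf h)_+$ over those $i$ whose facet lies in $\mathcal G$. Given $\mathbf o$, its expectation is

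$$f_{\mathcal G}(\mathbf h)=\frac1{|Q|}\sum_{F\in\mathcal G}\sigma_F(\mathbf h).$$

We omit the subscript when $\mathcal G$ contains all facets. By (21), $f(\mathbf h)\ge\|\mathbf h\|_Q/d$.

*Bounding the summands.* Let $\bar{\mathbf z}$ be the centroid of $Q$, and put $\eta=1/(20n)$. With probability $(1-\eta)^d\ge0.95$, we have $\mathbf o\in(1-\eta)Q+\eta\bar{\mathbf z}$. A nonnegative affine function on a $d$-dimensional convex body is, at the centroid, at least $1/(d+1)$ of its maximum [19]. On this event, therefore, $1=\ell_F(\mathbf o)\ge(\eta/n)\max_Q\ell_F$. Thus

$$|\nabla\ell_F\cdot\mathbf h|\le\Lambda\|\mathbf h\|_Q\quad\text{for all }F\text{ and }\mathbf h,\qquad\Lambda=20n^2.$$

In particular, $f_{\mathcal G}$ and $\hat f_{\mathcal G}$ are $\Lambda$-Lipschitz in this norm.

*Uniform approximation.* Consider the following $n+2$ sets $\mathcal G$: each single true facet, the set of false facets, and the set of all facets. The unit sphere of $\|\cdot\|_Q$ has an $\varepsilon/(8d\Lambda)$-net with at most $(1+16d\Lambda/\varepsilon)^d$ points. At each net point, Hoeffding's inequality bounds the probability that $|\hat f_{\mathcal G}-f_{\mathcal G}|>\varepsilon/(4d)$ by $2\exp(-R\varepsilon^2/(8d^2\Lambda^2))$. For our choice of $R$, the union bound and homogeneity give, with probability at least $0.95$,

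$$|\hat f_{\mathcal G}(\mathbf h)-f_{\mathcal G}(\mathbf h)|\le\frac{\varepsilon}{2d}\|\mathbf h\|_Q\le\frac\varepsilon2f(\mathbf h) \tag{22}$$

for all $\mathbf h$ and all $n+2$ sets.

*Correctness of the selection.* Test (7) keeps a facet $F$ exactly when $2\hat f_{\{F\}}(\mathbf h)>\hat f(\mathbf h)$ for some $\mathbf h$. For a true facet, (20) supplies a direction with $2f_{\{F\}}-f\ge2\varepsilon f$. By (22), $2\hat f_{\{F\}}-\hat f\ge\varepsilon f/2>0$ in that direction. So the facet is both sampled and kept.

For the set $\mathcal G$ of false facets, (19) and (22) give $2\hat f_{\mathcal G}-\hat f\le-\varepsilon f/2$ in every direction. So no false facet is kept, and Step 4 returns $\mathbf P\mathbf A^{-1}$.

*Finite precision.* Run the sampler with total variation error $1/(20(R+1))$ per point. The boundaries of the pyramids and of $(1-\eta)Q+\eta\bar{\mathbf z}$ lie in $O(N^d)$ hyperplanes. If $b$ is the input size, a uniform point of $Q$ is within distance $\rho$ of a given hyperplane with probability at most $2^{\operatorname{poly}(b)}\rho$. With polynomially many digits, rounding therefore changes none of the events above, except with probability $0.05$.

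All the LPs then have polynomial bit size and are solved exactly. The total failure probability is at most $0.2$. □
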